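\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Conservation of Couplings by ReLU FCDNNs on Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gong and Xia interpret a fully connected deep neural network (FCDNN) as a renormalization group (RG) transformation of data with density proportional to $\exp(-\sum_{r=1}^R\theta_r|x|^{2r})$ on $\RR^N$. An RG transformation is expected to forget microscopic couplings, and we ask whether a network can do so. We prove that a finite ReLU network cannot. If $R\ge2$, the law of a single non-constant output neuron determines $N$ and determines all the couplings up to a rescaling of the data. The network is unknown, has arbitrary depth, width and weights, and is subject to no injectivity or genericity condition. We characterize when two networks produce the same law, and extend the result to finite mixtures and to finitely many connected correlation functions. We also prove that the feature layer has a polynomial Hamiltonian only when the network is an invertible affine map. The proofs continue the feature density to an entire function and compare its behaviour at the two ends of the real axis.
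\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description and method framework}
This paper concerns what the features of a fully connected deep neural network (FCDNN) retain about the distribution of the input. Gong and Xia \cite{GX} study data whose law $\PP_{N,\theta}$ has the density
\begin{equation}\label{eq:family}
\frac1{\mathcal Z}\,\e^{-P(|x|^2)},\qquad P(s)=\sum_{r=1}^R\theta_rs^r,\qquad x\in\RR^N .
\end{equation}
They regard the $\theta_r$ as coupling constants and compare two operations on the data. Their \emph{canonical} renormalization rescales the field. If the total scale factor is called $\lambda$, it acts on the couplings by
\begin{equation}\label{eq:canonical}
\theta\longmapsto\theta^\lambda=(\lambda^2\theta_1,\lambda^4\theta_2,\dots,\lambda^{2R}\theta_R),\qquad\lambda>0 .
\end{equation}
Their \emph{non-canonical} renormalization is the passage from the input to the feature layer of a network.

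The characteristic property of the renormalization group (RG) is that it forgets: different microscopic models lead to the same macroscopic one. The rescaling \eqref{eq:canonical} forgets nothing at finite $\lambda$, so it is natural to put the question to the network.

\begin{quote}
\emph{Can two members of the family \eqref{eq:family} that are not rescalings of each other be sent, by suitably chosen networks, to the same feature distribution?}
\end{quote}

For Gaussian data a projection already forgets the dimension, and one might expect a positive answer in general. A network may have any number of parameters and may discard all dimensions but one. The leading tail behaviour does not give an obstruction either. For example, the feature $x_1-2|x_2-1|$ exceeds a large level $t$ with probability $\exp(-P(t^2+1)+O(\log t))$. When $R=2$, this is also the tail of the feature $x_1$ for data with $\theta_1$ replaced by $\theta_1+2\theta_2$.

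We show that for non-Gaussian data and non-constant networks with piecewise linear activations the answer is nevertheless negative. The proof has three steps.

Step 1. On a small interval, we write the density of a feature as a finite sum of iterated integrals. Their coefficients are integrals of $\e^{-P(s+|z|^2)}$ over polyhedra in the variable $z$. We show that a non-zero coefficient determines both $P$ and the dimension of the polyhedra.

Step 2. We show that different iterated integrals cannot cancel. They are entire functions, and they can be sorted by their decay near $+\infty$ or by their decay near $-\infty$. Passing from one end to the other turns a linear relation into a shorter one.

Step 3. We apply these two facts to the difference of two feature densities.

\subsection{Physical principles and research objectives}
In \cite{GX} the feature layer is given, by definition, a Hamiltonian of the same form as that of the input. Invariance conditions on the partition function and on the connected correlation functions are then used to identify the limit of its couplings during training. We take the feature system to be the actual law of the random vector $F(X)$, where $X$ is the input and $F$ is the network. Its Hamiltonian, if there is one, is minus the logarithm of its density. This is how a renormalized Hamiltonian is defined for a block-spin map. We impose no invariance condition. The weights are arbitrary, so the results apply at every stage of training and to limiting weights.

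We call $\PP_{N,\theta}$ \emph{interacting} if $R\ge2$. A \emph{network} is a continuous piecewise affine map with finitely many pieces; every ReLU FCDNN is one. The main results are summarized as follows.

\begin{theorem}\label{thm:summary}
Let $X\sim\PP_{N,\theta}$ be interacting and let $F:\RR^N\to\RR^M$ be a non-constant network.
\begin{enumerate}
\item Let $\tilde X\sim\PP_{\tilde N,\tilde\theta}$ be any member of the family and let $\tilde F:\RR^{\tilde N}\to\RR^M$ be any network. Then $F(X)\eqd\tilde F(\tilde X)$ if and only if there is $\lambda>0$ such that
\[
\tilde N=N,\qquad\tilde\theta=\theta^\lambda,\qquad F(\rho U)\eqd\tilde F(\rho U/\lambda)\quad\text{for all }\rho>0,
\]
where $U$ is uniform on the unit sphere of $\RR^N$.
\item $F(X)$ has a density $\e^{-Q}$ on $\RR^M$ with $Q$ a real polynomial if and only if $M=N$ and $F$ is an invertible affine map.
\end{enumerate}
\end{theorem}

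Thus the dimension and the $R-1$ scale-free ratios $\theta_r/\theta_R^{r/R}$ are conserved: they are determined by the law of any one non-constant neuron at any depth. Two networks whose outputs agree in law for one interacting input agree in law for every rotation-invariant input. Finally, a network that sends an interacting member of \eqref{eq:family} back into the family is the canonical rescaling composed with an orthogonal map. In this exact sense the non-canonical renormalization coincides with the canonical one, and it cannot remove any degree of freedom.

\subsection{Related works}
A correspondence between deep learning and RG was proposed by Mehta and Schwab \cite{MS}. The framework of \cite{GX} was first set up for the Ising model in \cite{XG}. It is well known that a coarse-grained measure may leave the class from which it started; see \cite{EFS} for lattice systems in infinite volume. Kano \cite{Ka} characterized the families of elliptical densities that are consistent under marginalization. Macdonald and W\"aldchen \cite{MW} showed that, apart from degenerate cases, no finite-dimensional family is invariant under \emph{all} ReLU layers. Theorem \ref{thm:summary}(2) decides the question for each individual network and each interacting law. The preservation of spheres in part (1) has a classical analogue in Eidlin's theorem \cite{Ei} that algebraic transformations preserving a Gaussian measure preserve the level sets of its density.

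The closest earlier results concern the identifiability of generative models. Kivva, Rajendran, Ravikumar and Aragam \cite{KRRA} recover a Gaussian mixture, up to an affine map, from its image under an unknown piecewise affine map. They remark that other analytic exponential families can be treated in the same way. They require $N\le M$ and that the map be one-to-one over some open part of its image. For $N>M$ they consider identifiability unlikely without stronger assumptions or a weaker notion. Wu \cite{Wu} allows non-injective maps of Gaussian mixtures, with $N=M$, invertible affine pieces and symmetry-breaking conditions. Under one of these conditions, \cite{Wu} also shows that a map between Gaussian mixtures is affine. In both papers the relevant fibres are finite, so the observed density is locally a finite sum of copies of the input density. We consider a different family of inputs and allow every non-constant network, including $M=1$ with $N$ unknown. The fibres are then unknown unions of $(N-1)$-dimensional polyhedra. Our result on mixtures may also be compared with \cite{HMG}, where elliptical mixtures are observed directly.

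Several tools are borrowed. Differentiating the Gaussian measure of a polyhedron in terms of its facets is classical; see \cite{Ko}. Formula \eqref{eq:connection} below is a form of Chen's path composition rule \cite{Ch}. The independence argument in Lemma \ref{lem:direct} follows the method of \cite{DDMS}. Step 2 is modelled on Watson's uniqueness theorem and the Stokes phenomenon \cite{Ba}. We prove all of these in the forms that we use.

\subsection{Structure of the paper}
Section 2 fixes the definitions and records a uniqueness lemma from complex analysis. Section 3 carries out the three steps. Theorem \ref{thm:summary} is contained in Theorems \ref{thm:main} and \ref{thm:closure}, while Theorems \ref{thm:mixture} and \ref{thm:finite} treat mixtures and finitely many correlation functions. Section 4 discusses the hypotheses and some open questions.

\section{Backgrounds}

\subsection{DNN: structure and data}
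A polyhedron is an intersection of finitely many closed half-spaces; it may be empty or unbounded. A network is a continuous map $F:\RR^N\to\RR^M$ for which $\RR^N$ is covered by finitely many polyhedra with non-empty disjoint interiors, called \emph{cells}, on each of which $F$ is affine. This includes FCDNNs with ReLU, leaky ReLU or hard sigmoid activations. Smooth hidden activations are not covered. Equality of two feature laws is, however, unaffected by a common injective activation, such as a sigmoid, in the last layer.

In \eqref{eq:family} we assume only that $N,R\ge1$ and $\theta_R>0$. The lower couplings may have either sign. An affine map followed by a network is a network, so Theorem \ref{thm:summary}(1) also applies to the version of \eqref{eq:family} in \cite{GX} with a positive definite quadratic form in place of $|x|^2$, after a linear change of variables.

\subsection{Renormalization group method: classes of data}
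If $X\sim\PP_{N,\theta}$, then $X/\lambda\sim\PP_{N,\theta^\lambda}$. The \emph{class} of $\PP_{N,\theta}$ consists of the laws $\PP_{N,\theta^\lambda}$, $\lambda>0$. Exactly one of them has $\theta_R=1$. We therefore identify a class with a pair $(N,P)$, where $P$ is monic and $P(0)=0$. A rescaling of the input can be absorbed into the network, so in the proofs we may use this representative.

\subsection{A uniqueness lemma}
We use two standard facts \cite[Chapter III]{Koo}. First, a holomorphic function of exponential type in a sector of opening less than $\pi$, continuous up to the edges and bounded on them, is bounded (Phragm\'en--Lindel\"of). Second, a non-zero bounded holomorphic function $G$ in the right half-plane, continuous up to the boundary, satisfies $\int(1+y^2)^{-1}\log|G(\ii y)|\,dy>-\infty$.

\begin{lemma}\label{lem:watson}
Let $k\ge1$, $\pi/(2k)<\omega<\pi$ and $K,\epsilon>0$. Suppose that an entire function $g$ satisfies $|g(t)|\le K\exp(K|t|^{k-1})$ for $|\arg t|\le\omega$, and $|g(t)|\le K\exp(-\epsilon t^k)$ for $t\ge0$. Then $g=0$.
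\end{lemma}

\begin{proof}
Choose $\sigma\in(1-1/k,1)$, and then $\omega'\in(\pi/2,\pi)$ with $\omega'\le k\omega$ and $\sigma\omega'<\pi/2$. The function $G(\zeta)=g(\zeta^{1/k})\exp(-\zeta^\sigma)$ is bounded for $|\arg\zeta|\le\omega'$. The function $G(\zeta)\exp(\epsilon\zeta(1+\ii\cot\omega'))$ has exponential type in the sector $0\le\arg\zeta\le\omega'$ and is bounded on both edges, so it is bounded. Hence $|G(\ii y)|=O(\exp(-\epsilon y|\cot\omega'|))$ as $y\to+\infty$. The logarithmic integral diverges, and so $G=0$.
\end{proof}

\section{Method and results}

The three subsections correspond to the three steps of Section 1.1. All sums below are finite. A \emph{test function} is a continuous function on $\RR$ that decays faster than every power at $+\infty$.

\subsection{Description of the feature density}

\subsubsection{Polyhedra and iterated integrals}
For a polyhedron $C\subset\RR^m$, let $\nu_C$ be the image of Lebesgue measure on $C$ under $z\mapsto|z|^2$. Here $\RR^0$ is a point of mass one. Let $\cC_m$ be the real linear span of these measures, with $\cC_m=\{0\}$ for $m<0$. Let $\cC$ be the sum of all the translates $\delta_d*\cC_m$, $m\ge0$, $d\in\RR$. Taking products of polyhedra shows that $\cC_m*\cC_{m'}\subset\cC_{m+m'}$. For $m\ge1$ the elements of $\cC_m$ have no atoms. Every $\nu\in\cC$ has polynomial growth and support bounded below, so we may put
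\[
\hat\nu(\beta)=\int\e^{-\beta c}\,d\nu(c)\quad(\beta>0),\qquad(\nu\star g)(s)=\int g(s+c)\,d\nu(c)
\]
for a test function $g$. The Laplace transform $\hat\nu$ is analytic and determines $\nu$.

A \emph{letter} is a polynomial $p(t)=a(t-b)^2$ with $a>0$ and $b\in\RR$. Every real quadratic with positive leading coefficient differs by a constant from exactly one letter. A \emph{word} is a finite sequence $w=p_1\cdots p_k$ of letters, of length $|w|=k\ge0$. Put
\[
\Delta_k^+(t)=\{t<t_1<\dots<t_k\},\qquad\Delta_k^-(t)=\{t>t_1>\dots>t_k\}.
\]
For a letter $q$, a word $w$ and a test function $H$, define
\begin{align*}
I_w(t;\beta)&=\int_{\Delta_k^+(t)}\e^{-\beta\sum_ip_i(t_i)}\,dt_1\cdots dt_k,\\
J^\pm_{q,w}[H](t)&=\int_{\Delta_k^\pm(t)}H\Big(q(t)+\sum_ip_i(t_i)\Big)\,dt_1\cdots dt_k .
\end{align*}
For the empty word these are $1$ and $H(q(t))$. We have $\partial_tI_{pw}=-\e^{-\beta p}I_w$. If $p_i=a_i(t-b_i)^2$, the substitution $z_i=\sqrt{a_i}(t_i-b_i)$ shows that for fixed $t$ the function $I_w(t;\cdot)$ is the Laplace transform of an element of $\cC_{|w|}$.

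\begin{lemma}\label{lem:normal}
Let $C(t)=\{z\in\RR^n:\langle v_j,z\rangle\le\ell_j(t)\text{ for all }j\}$, with finitely many fixed vectors $v_j$ and affine functions $\ell_j$, and let $t_0\in\RR$. There are $\delta>0$ and finitely many measures $\nu_w\in\cC_{n-|w|}$ such that
\begin{equation}\label{eq:normal1}
\int_{C(t)}\e^{-\beta|z|^2}dz=\sum_w\hat\nu_w(\beta)I_w(t;\beta),\qquad t_0<t<t_0+\delta,\quad\beta>0 .
\end{equation}
For the same $t$, every letter $q$ and every test function $g$,
\begin{equation}\label{eq:normal2}
\int_{C(t)}g\big(q(t)+|z|^2\big)\,dz=\sum_wJ^+_{q,w}[\nu_w\star g](t).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. Normalize the non-zero $v_j$ to have length one. Choose $\delta$ so that each of the functions $\ell_j$ and $\ell_i\pm\ell_j$ is positive, negative or zero throughout $(t_0,t_0+\delta)$. A constraint with $v_j=0$ is then redundant or makes $C(t)$ empty. This settles the case $n=0$. Among constraints with the same normal, keep only the strongest. If $v_i=-v_j$ and $\ell_i=-\ell_j$ for some $i,j$, then $C(t)$ is null and there is nothing to prove. We may thus assume that the bounding hyperplanes are distinct for every $t$ in the interval.

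Call the left side of \eqref{eq:normal1} $W(t;\beta)$. By Fubini's theorem, the derivative of the integral with respect to the $j$-th offset is the integral over the $j$-th face. The latter is continuous in the offsets as long as the hyperplanes are distinct. Writing $z=\ell_j(t)v_j+z'$ with $z'\perp v_j$, we get
\[
\partial_tW(t;\beta)=\sum_{j:\,\ell_j'\ne0}\ell_j'\,\e^{-\beta\ell_j(t)^2}\int_{C_j(t)}\e^{-\beta|z'|^2}dz',
\]
where $C_j(t)$ is a family of the same kind in $\RR^{n-1}$. Each $p_j=\ell_j^2$ in this sum is a letter. After decreasing $\delta$, the induction hypothesis provides measures $\nu_{j,w}\in\cC_{n-1-|w|}$ for the families $C_j(t)$. Then
\[
W(t;\beta)+\sum_{j,w}\ell_j'\,\hat\nu_{j,w}(\beta)I_{p_jw}(t;\beta)
\]
does not depend on $t$. Evaluating it at one point shows that it equals $\hat\nu_\emptyset(\beta)$ for some $\nu_\emptyset\in\cC_n$. This proves \eqref{eq:normal1}. For fixed $t$, uniqueness of the Laplace transform turns \eqref{eq:normal1} into an identity of measures. Integrating $g(q(t)+\cdot)$ against them gives \eqref{eq:normal2}.
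\end{proof}

Now let $F(x)=Ax+b$ on a cell $\Omega$, where $A$ has rank $M$. Put $A^+=A^T(AA^T)^{-1}$ and write $x=A^+(y-b)+z$ with $z\in\ker A$. The two summands are orthogonal. The image under $F$ of the measure $g(|x|^2)\,dx$ on $\Omega$ therefore has the density
\begin{equation}\label{eq:celldensity}
y\longmapsto\det(AA^T)^{-1/2}\int_{\{z\in\ker A:\ A^+(y-b)+z\in\Omega\}}g\big(|A^+(y-b)|^2+|z|^2\big)\,dz .
\end{equation}
On a line $y=y_0+tv$ with $v\ne0$, we have $|A^+(y-b)|^2=q(t)+d$ for a letter $q$ and a constant $d$. By Lemma \ref{lem:normal}, on an interval immediately to the right of any given $t_0$, the density \eqref{eq:celldensity} equals
\begin{equation}\label{eq:cell}
\sum_wJ^+_{q,w}\big[(\delta_d*\nu_w)\star g\big](t),\qquad\nu_w\in\cC_{N-M-|w|}.
\end{equation}
Neither the interval nor the $\nu_w$ depend on $g$. If $M=1$ and $y=t$, then $d=0$ and $q(t)=(t-b)^2/|A|^2$. In that case we call $q$ the \emph{letter of the cell}.

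\subsubsection{The coefficients determine the class}
The example in Section 1.1 shows that a polyhedron can imitate, to leading order, a shift of $P(s)$ to $P(s+d)$. The next lemma says that it cannot imitate a shift, or a change of dimension, exactly.

\begin{lemma}\label{lem:direct}
If $\nu_{m,d}\in\cC_m$ and $\sum_{m,d}\delta_d*\nu_{m,d}=0$, then every $\nu_{m,d}$ is zero.
\end{lemma}

\begin{proof}
Write $I_w=I_w(\cdot\,;1)$. We claim that the functions $\e^{-h}I_w$ are linearly independent over the field $\RR(t)$. Here $w$ runs over all words and $h$ over the real polynomials with $h(0)=0$.

Suppose not. Take a non-trivial relation $\sum r_{h,w}\e^{-h}I_w=0$ in which the greatest word length $k$ is least, and which has the fewest terms of length $k$ among such relations. After multiplying by a rational function and an exponential, we may assume that $r_{0,w_0}=1$ for some $w_0$ of length $k$. The differentiated relation has no longer words and has fewer terms of length $k$, so all its coefficients vanish. In length $k$ this says that $r_{h,w}'=h'r_{h,w}$, which forces $r_{h,w}=0$ when $h\ne0$. If $k=0$, the original relation now reads $1=0$. If $w_0=pw_1$, the coefficient of $\e^{-(p-p(0))}I_{w_1}$ in the differentiated relation gives
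\[
r'-p'r=\e^{-p(0)},\qquad r=r_{p-p(0),\,w_1}.
\]
A pole of $r$ would produce a pole on the left. If $r$ is a polynomial, the left side is zero or has positive degree. This contradiction proves the claim.

For $C\subset\RR^m$ and $t>0$ we have $\hat\nu_C(t^2)=t^{-m}\int_{tC}\e^{-|z|^2}dz$. Lemma \ref{lem:normal}, with $t_0=0$ and $\beta=1$, gives real numbers $c_{m,d,w}$ such that $\hat\nu_{m,d}(t^2)=t^{-m}\sum_wc_{m,d,w}I_w(t)$ for small $t>0$. The hypothesis becomes
\[
\sum_{d,w}\Big(\sum_mc_{m,d,w}t^{-m}\Big)\e^{-dt^2}I_w(t)=0
\]
for small $t>0$, and hence identically. By the claim all $c_{m,d,w}$ vanish. So each $\hat\nu_{m,d}$ vanishes on an interval, and $\nu_{m,d}=0$.
\end{proof}

The assumption that the data are interacting enters through the following lemma.

\begin{lemma}\label{lem:asymptotic}
Let $0\ne\nu\in\cC$, let $c_0=\min\operatorname{supp}\nu$, and let $P$ be monic of degree at least $2$. There are $\kappa\ne0$ and $\gamma\ge0$ such that
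\[
(\nu\star\e^{-P})(s)\sim\kappa\,P'(s)^{-\gamma}\,\e^{-P(s+c_0)},\qquad s\to+\infty .
\]
If $\nu$ has no atoms, then $\gamma>0$.
\end{lemma}

\begin{proof}
For $C\subset\RR^m$ put $V_C(c)=\nu_C((-\infty,c])$. We first show that for every $c\in\RR$ the function $V_C(c+\epsilon)$ is a convergent power series in $\sqrt\epsilon$ for small $\epsilon\ge0$. This is clear if $m=0$, if $C$ is null or if $c<0$. For $c=0$ the function is a multiple of $\epsilon^{m/2}$. In the remaining case we use induction on $m$. Let $d_j$ be the signed distance from the origin to the hyperplane of the $j$-th facet. Let $C_j\subset\RR^{m-1}$ be this facet, in orthonormal coordinates centred at the foot of the perpendicular from the origin. The function $V_C$ is locally Lipschitz on $(0,\infty)$. The divergence theorem for the vector field $z$ on $C\cap\{|z|^2\le c\}$ gives, for almost every $c>0$,
\[
mV_C(c)=2cV_C'(c)+\sum_jd_jV_{C_j}(c-d_j^2).
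\]
Thus $(c^{-m/2}V_C)'=-\frac12c^{-m/2-1}\sum_jd_jV_{C_j}(c-d_j^2)$, and integration completes the induction.

Consequently $V(\epsilon)=\nu((-\infty,c_0+\epsilon])$ is a power series in $\sqrt\epsilon$ for small $\epsilon\ge0$. The series is not zero, because $c_0\in\operatorname{supp}\nu$. Let $\kappa_0\epsilon^\gamma$ be its first term. Then $\gamma>0$ unless $\nu$ has an atom at $c_0$. Moreover, for some $K$ we have $|V(\epsilon)|\le K\epsilon^\gamma(1+\epsilon)^K$ for all $\epsilon>0$.

Put $s_0=s+c_0$. For large $s$, the function $P$ is increasing and convex on $[s_0,\infty)$. Define $\epsilon_s(v)\ge0$ by $P(s_0+\epsilon_s(v))=P(s_0)+v$. Integration by parts and this substitution give
\[
(\nu\star\e^{-P})(s)=\e^{-P(s_0)}\int_0^\infty\e^{-v}\,V(\epsilon_s(v))\,dv .
\]
We have $P'(s_0)\epsilon_s(v)\le v$. As $s\to\infty$, we also have $P'(s_0)\sim P'(s)\to\infty$ and $P'(s_0)\epsilon_s(v)\to v$. Dominated convergence gives the assertion, with $\kappa=\kappa_0\Gamma(\gamma+1)$.
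\end{proof}

\begin{lemma}\label{lem:classes}
Let $(m_l,P_l)$ be distinct pairs, where each $P_l$ is monic of degree at least $2$ and $P_l(0)=0$. If $\nu_l\in\cC_{m_l}$ and $\sum_l\nu_l\star\e^{-P_l}=0$, then every $\nu_l$ is zero.
\end{lemma}

\begin{proof}
Put two indices in the same group if their polynomials differ by a translation of the variable and an additive constant. Within a group, write $P_l(s)=P(s+d_l)+e_l$. The contribution of the group is $\nu\star\e^{-P}$, where $\nu=\sum_l\e^{-e_l}\delta_{d_l}*\nu_l$.

Suppose that $\nu\ne0$ for at least one group, and apply Lemma \ref{lem:asymptotic} to all such groups. The exponents $P(s+c_0)$ of different groups differ by non-constant polynomials. One contribution therefore dominates all the others as $s\to+\infty$, and the total cannot be zero. Hence $\nu=0$ in every group. Since $P_l(0)=0$, the shift $d_l$ determines $P_l$ within its group. So the pairs $(m_l,d_l)$ in a group are distinct, and Lemma \ref{lem:direct} applies.
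\end{proof}

\subsection{Independence of the iterated integrals}

\subsubsection{Separation at one end of the real axis}
For $R\ge1$ let $\cH_R$ be the real span of the functions $\nu_C\star\e^{-P}$, where $C$ is a polyhedron of any dimension and $P$ is any real monic polynomial of degree $R$. This space is stable under $H\mapsto\nu\star H$ for $\nu\in\cC$. For $w=p_1\cdots p_k$ with $p_i=a_i(t-b_i)^2$, we have
\begin{equation}\label{eq:entire}
J^\pm_{q,w}[\nu_C\star\e^{-P}](t)=\int_C\int_{\Delta_k^+(0)}\exp\Big(-P\Big(q(t)+\sum_ip_i(t\pm u_i)+|z|^2\Big)\Big)\,du\,dz .
\end{equation}
The part of the exponent of highest degree in $(u,z)$ is $-(\sum a_iu_i^2+|z|^2)^R$, whatever the value of $t\in\mathbb C$. Hence $J^\pm_{q,w}[H]$ extends to an entire function for every $H\in\cH_R$. For the same reason $H$ itself is entire.

Set
\[
\psi_R=\frac\pi{8R},\qquad\omega_R=\frac{\pi/2+\psi_R}{2R-1},
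\]
so that $\psi_R<\pi/(4R-2)<\omega_R<\pi$. For a letter $\tau$, let $\cV^\pm_{R,\tau}$ be the set of entire functions $f$ such that, for some $T,K>0$,
\begin{equation}\label{eq:V}
\big|f(t)\exp(\tau(t)^R)\big|\le K\exp\big(K|t|^{2R-2}\big)\qquad\text{whenever }|\arg(\pm t-T)|\le\omega_R .
\end{equation}
The sector shrinks as $T$ increases, so $\cV^\pm_{R,\tau}$ is a vector space. Let $\tau(q,w)$ be the letter that differs from $q+p_1+\dots+p_k$ by a constant.

\begin{lemma}\label{lem:separation}
Fix one of the two signs.
\begin{enumerate}
\item If $H\in\cH_R$, then $J^\pm_{q,w}[H]\in\cV^\pm_{R,\tau(q,w)}$.
\item The sum of the spaces $\cV^\pm_{R,\tau}$ over all pairs $(R,\tau)$ is direct.
\end{enumerate}
\end{lemma}

\begin{proof}
By the reflection $t\mapsto-t$, it suffices to treat the sign $+$.

(1) We may assume that $H=\nu_C\star\e^{-P}$. Put $S=q+\sum_ip_i$. By \eqref{eq:entire} and Taylor's formula,
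\begin{equation}\label{eq:Phi}
\e^{P(S(T+t))}J^+_{q,w}[H](T+t)=\int_C\int_{\Delta^+_k(0)}\e^{-\Phi(t,u,z)}\,du\,dz,
\end{equation}
where
\[
\Phi(t,u,z)=\sum_{j=1}^R\frac{P^{(j)}(S(T+t))}{j!}\Big(\sum_ia_iu_i\big(2(T-b_i)+2t+u_i\big)+|z|^2\Big)^j .
\]
Each polynomial $P^{(j)}\circ S$ has a positive leading coefficient, so its Taylor coefficients at a large $T$ are non-negative. Fix such a $T$ with $T>b_i$ for all $i$. Then $\Phi$ is a combination, with non-negative coefficients, of monomials $t^nu^\alpha|z|^{2e}$ satisfying
\[
n+|\alpha|+2e\le2R,\qquad|\alpha|+e\ge1 .
\]

For fixed $t$, the function $\zeta\mapsto\zeta^k\int_C\int_{\Delta_k^+(0)}\e^{-\Phi(t,\zeta u,z)}\,du\,dz$ is holomorphic for $|\arg\zeta|<\pi/(4R)$. Indeed, in this sector the leading form $(\zeta^2\sum a_iu_i^2+|z|^2)^R$ has positive real part away from the origin. The function is constant for $\zeta>0$, because $\Delta_k^+(0)$ is a cone. It is therefore constant, and we may compute \eqref{eq:Phi} with $\zeta=\e^{-\ii\psi_R}$.

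Let $0\le\arg t\le\omega_R$. After this rotation, the monomial $t^nu^\alpha|z|^{2e}$ has argument $n\arg t-|\alpha|\psi_R$, which is at least $-\pi/4$. If $\alpha\ne0$, the argument is at most $(2R-1)\omega_R-\psi_R=\pi/2$. If $\alpha=0$, then $e\ge1$ and the argument is at most $(2R-2)\omega_R<\pi/2$. So every monomial has non-negative real part. Keeping only those with $n=0$ and $|\alpha|+2e=2R$, whose arguments lie in $[-\pi/4,0]$, we obtain
\[
\operatorname{Re}\Phi(t,\e^{-\ii\psi_R}u,z)\ge2^{-1/2}\Big(\sum_ia_iu_i^2+|z|^2\Big)^R .
\]
Thus \eqref{eq:Phi} is bounded for $0\le\arg t\le\omega_R$, and by complex conjugation for $|\arg t|\le\omega_R$. Since $P\circ S-\tau(q,w)^R$ has degree at most $2R-2$, the bound \eqref{eq:V} follows.

(2) Suppose that $f_1+\dots+f_L=0$, where $0\ne f_j\in\cV^+_{R_j,\tau_j}$ and the pairs $(R_j,\tau_j)$ are distinct. Number them so that $\tau_1^{R_1}$ is the smallest of the polynomials $\tau_j^{R_j}$ for large positive $t$. Then $R_j\ge R_1$. The polynomial $a^R(t-b)^{2R}$ is determined by its terms of degrees $2R$ and $2R-1$. So for $j>1$ the difference $\tau_j^{R_j}-\tau_1^{R_1}$ has degree at least $2R_j-1$, and its leading coefficient is positive. By \eqref{eq:V}, the function
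\[
g=f_1\exp(\tau_1^{R_1})=-\sum_{j>1}f_j\exp(\tau_1^{R_1})
\]
is $O(\exp(-\epsilon t^{2R_1-1}))$ as $t\to+\infty$, for some $\epsilon>0$. Let $T$ be as in \eqref{eq:V} for $f_1$. Lemma \ref{lem:watson}, applied to $g(T+\cdot)$ with $k=2R_1-1$ and $\omega=\omega_{R_1}$, gives $f_1=0$. This is a contradiction.
\end{proof}

\subsubsection{Passing from one end to the other}
Lemma \ref{lem:separation} does not distinguish terms with the same $R$ and the same $\tau(q,w)$. To do so we look at the other end of the axis. For $w=p_1\cdots p_k$ put
\[
\cK^\pm_wH(s)=\int_{\pm t_1<\dots<\pm t_k}H\Big(s+\sum_ip_i(t_i)\Big)\,dt_1\cdots dt_k ,
\]
with $\cK^\pm_\emptyset$ the identity. This operator has the form $H\mapsto\nu\star H$ with $\nu\in\cC_k$, so it preserves $\cH_R$. For a single letter $p=a(t-b)^2$, both signs give the same operator $\cK_p$. It is injective, because $\cK_p\cK_pH(s)=\frac\pi a\int_s^\infty H$.

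We have the connection formula
\begin{equation}\label{eq:connection}
J^\pm_{q,w}[H]=\sum_{w=w'w''}(-1)^{|w'|}J^\mp_{q,w'}\big[\cK^\pm_{w''}H\big],
\end{equation}
where the sum is over the $k+1$ ways of cutting $w$ in two. To check it for the upper sign, put $t_0=t$ and let $B_j$ be the indicator of $\{t_0>\dots>t_j<t_{j+1}<\dots<t_k\}$, with $B_{k+1}=0$. The indicator of $\{t_0>\dots>t_j\}\cap\{t_{j+1}<\dots<t_k\}$ equals $B_j+B_{j+1}$ almost everywhere. The alternating sum over $0\le j\le k$ telescopes to $B_0$, the indicator of $\Delta_k^+(t)$. The lower sign is symmetric.

\begin{proposition}\label{prop:independence}
Fix a sign, and let $f=\sum_{R,q,w}J^\pm_{q,w}[H_{R,q,w}]$ with $H_{R,q,w}\in\cH_R$.
\begin{enumerate}
\item If $f=0$, then every coefficient $H_{R,q,w}$ is zero.
\item If $f=\e^{-Q}$ for a real polynomial $Q$, then exactly one coefficient is non-zero, and its word is empty.
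\end{enumerate}
\end{proposition}

\begin{proof}
Discard the terms with zero coefficient. Call $(R,\tau(q,w))$ the \emph{type} of a term, and call the greatest $|w|$ the \emph{length} of the sum. We first prove the following statement.

\smallskip
$(*)$ \emph{Let $k\ge1$, and suppose that \textup{(1)} holds, for both signs, for sums of length less than $k$. Then a sum $f$ of length $k$ whose terms all have type $(R,\tau)$ does not belong to $\cV^\mp_{R,\tau}$.}
\smallskip

Suppose that it does. Choose a non-zero coefficient $H_{R,q_0,w_0p}$ with $|w_0|=k-1$. Put $\tau_0=\tau(q_0,w_0)$, so that $\tau_0\ne\tau$. Rewrite $f$ by \eqref{eq:connection}. By Lemma \ref{lem:separation} for the opposite sign, the resulting terms of type $(R,\tau_0)$ add up to zero. They come from cuts $w=w'w''$ in which the sum of the letters of $w''$ differs from $p$ by a constant. In particular $w''$ is not empty, so $|w'|<k$ and (1) applies to these terms. If $w'=w_0$, then $w''$ is a single letter, which must be $p$. The total coefficient of $J^\mp_{q_0,w_0}$ is therefore $(-1)^{k-1}\cK_pH_{R,q_0,w_0p}$. It vanishes by (1), which contradicts the injectivity of $\cK_p$. This proves $(*)$.

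We prove (1) by induction on the length, for both signs together. By Lemma \ref{lem:separation}, the terms of each type add up to zero, so we may assume that only one type $(R,\tau)$ occurs. A sum of length zero then has the single term $H_{R,\tau,\emptyset}(\tau(t))$, and this vanishes only if its coefficient does. A positive length is excluded by $(*)$.

For (2), Lemma \ref{lem:separation}(1) and \eqref{eq:connection} show that $f$ tends to zero at both ends of the real axis. So $Q$ has even degree $2R\ge2$ and a positive leading coefficient. There is a letter $\tau$ with $\deg(Q-\tau^R)\le2R-2$, and then $f\in\cV^+_{R,\tau}\cap\cV^-_{R,\tau}$. By Lemma \ref{lem:separation} and part (1), only terms of type $(R,\tau)$ occur. By $(*)$ the length is zero, so there is a single term.
\end{proof}

\subsection{The correspondence relationship and results}

\subsubsection{Conservation of the couplings}
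Let $(N_l,P_l)$, $1\le l\le L$, be distinct classes. For each $l$, take finitely many scalar networks $F_{li}:\RR^{N_l}\to\RR$ and real numbers $c_{li}$. For a letter $q$, let $\Omega_{liq}$ be the union of the cells on which $F_{li}$ is non-constant and whose letter is $q$. For a test function $g$, define a signed measure on $\RR$ by
\begin{equation}\label{eq:mu}
\mu_{l,q}[g](B)=\sum_ic_{li}\int_{\Omega_{liq}\cap F_{li}^{-1}(B)}g(|x|^2)\,dx .
\end{equation}
The cells left out of \eqref{eq:mu} contribute only finitely many atoms to the laws of the features.

\begin{proposition}\label{prop:scalar}
Suppose that $\sum_{l,q}\mu_{l,q}[\e^{-P_l}]$ vanishes on an open interval $O$. Then $\mu_{l,q}[g]$ vanishes on $O$ for every $l$ with $\deg P_l\ge2$, every letter $q$ and every test function $g$.
\end{proposition}

\begin{proof}
Let $t_0\in O$. By \eqref{eq:cell}, on some interval $(t_0,t_0+\delta)\subset O$ the density of $\mu_{l,q}[g]$ is $\sum_wJ^+_{q,w}[\nu_{l,q,w}\star g]$. Here $\nu_{l,q,w}\in\cC_{N_l-1-|w|}$ does not depend on $g$. The entire function $\sum_{l,q,w}J^+_{q,w}[\nu_{l,q,w}\star\e^{-P_l}]$ vanishes on this interval, and hence identically. Proposition \ref{prop:independence}(1) gives
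\[
\sum_{l:\ \deg P_l=R}\nu_{l,q,w}\star\e^{-P_l}=0\qquad\text{for all }R,q,w .
\]
For fixed $w$ the pairs $(N_l-1-|w|,P_l)$ are distinct. So Lemma \ref{lem:classes} gives $\nu_{l,q,w}=0$ whenever $\deg P_l\ge2$. For these $l$, the density of $\mu_{l,q}[g]$ vanishes on an interval immediately to the right of each point of $O$. Such intervals cover all but countably many points of $O$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X\sim\PP_{N,\theta}$ be interacting, let $\tilde X\sim\PP_{\tilde N,\tilde\theta}$, and let $F,\tilde F$ be networks with values in $\RR^M$, with $F$ non-constant.
\begin{enumerate}
\item Suppose that $M=1$ and that the laws of $F(X)$ and $\tilde F(\tilde X)$ agree, up to a positive constant factor, on some open interval that meets the range of $F$. Then $\tilde N=N$ and $\tilde\theta=\theta^\lambda$ for some $\lambda>0$.
\item For any $M$, we have $F(X)\eqd\tilde F(\tilde X)$ if and only if $\tilde N=N$, $\tilde\theta=\theta^\lambda$ for some $\lambda>0$, and $F(\rho U)\eqd\tilde F(\rho U/\lambda)$ for all $\rho>0$.
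\end{enumerate}
\end{theorem}

\begin{proof}
Rescale both inputs so that their polynomials are monic. The assertions are then to be proved with $\lambda=1$.

(1) Call the interval $O$. If the two classes were different, Proposition \ref{prop:scalar} with $L=2$ would show that the absolutely continuous part of the law of $F(X)$ vanishes on $O$. But the range of $F$ is a non-degenerate interval, so $O$ contains infinitely many values of $F$. One of them is taken on a cell where $F$ is non-constant. This cell gives positive absolutely continuous mass to $O$, a contradiction.

(2) Since $X\eqd|X|U$ with $U$ independent of $|X|$, the conditions are sufficient. Conversely, suppose that the laws agree. Part (1), applied to a non-constant coordinate of $F$, shows that $\tilde X\eqd X$. Fix $\xi\in\RR^M$ and put
\[
G=\langle\xi,F\rangle,\qquad\tilde G=\langle\xi,\tilde F\rangle,\qquad\chi(\rho)=\EE\,\e^{\ii G(\rho U)}-\EE\,\e^{\ii\tilde G(\rho U)} .
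\]
Form the measures \eqref{eq:mu} with $L=1$, the networks $G,\tilde G$ and the coefficients $1,-1$. By Proposition \ref{prop:scalar}, $\mu_{1,q}[g]=0$ for all $q$ and $g$.

The function $\chi$ is Lipschitz. On a cell with letter $q$ we have $\langle x,\nabla G(x)\rangle=G(x)-b_q$, where $b_q$ is the zero of $q$. On a constant cell the gradient vanishes. The same holds for $\tilde G$. For continuous $g$ with compact support, polar coordinates therefore give
\begin{align*}
|S^{N-1}|\int_0^\infty\chi'(\rho)\,g(\rho^2)\rho^N\,d\rho
&=\int_{\RR^N}\big\langle x,\nabla(\e^{\ii G}-\e^{\ii\tilde G})\big\rangle\,g(|x|^2)\,dx\\
&=\sum_q\int_\RR\ii(y-b_q)\e^{\ii y}\,\mu_{1,q}[g](dy)=0 .
\end{align*}
Thus $\chi$ is constant. Since $\EE\chi(|X|)=0$, the constant is zero. As $\xi$ was arbitrary, $F(\rho U)$ and $\tilde F(\rho U)$ have the same characteristic function.
\end{proof}

By part (1), an arbitrarily short piece of the distribution of one neuron already determines the class. The two networks in part (2) need not differ by an orthogonal change of the input. For instance, $|\max(x_1,x_2)|$ and $|x_1|$ have the same law on every sphere. This is because $|\max(x_1,x_2)|$ and $|\min(x_1,x_2)|$ have the same law and form a rearrangement of $|x_1|,|x_2|$.

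The same argument separates populations of different classes in unlabelled data.

\begin{theorem}\label{thm:mixture}
Suppose that a probability measure on $\RR^M$ without atoms has two representations as a finite mixture with positive weights,
\[
\sum_j\alpha_j\operatorname{Law}(F_j(X_j))=\sum_j\tilde\alpha_j\operatorname{Law}(\tilde F_j(\tilde X_j)).
\]
Here $F_j,\tilde F_j$ are networks and the laws of $X_j,\tilde X_j$ are members of \eqref{eq:family}, of any dimensions and degrees. Then the equality remains true when both sums are restricted to the inputs of any one interacting class. In particular, the interacting classes that occur and their total weights are the same on both sides.
\end{theorem}

\begin{proof}
Rescale every input to the representative of its class. Since there are no atoms, none of the networks is constant on a cell. For $\xi$ outside finitely many proper subspaces of $\RR^M$, the same is true of the scalar networks $\langle\xi,F_j\rangle$ and $\langle\xi,\tilde F_j\rangle$. Apply Proposition \ref{prop:scalar} to them, take $g=\e^{-P_l}$ in its conclusion, and sum over $q$. This shows that the two restricted sums have the same Fourier transform at $\xi$. By continuity they have the same Fourier transform everywhere.
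\end{proof}

\subsubsection{The Hamiltonian of the feature layer}
We now determine when the feature layer has a polynomial Hamiltonian, radial or not.

\begin{theorem}\label{thm:closure}
Let $X\sim\PP_{N,\theta}$ be interacting and let $F:\RR^N\to\RR^M$ be a network.
\begin{enumerate}
\item If $M<N$, there is no non-empty open set on which the law of $F(X)$ has a density $\e^{-Q}$ with $Q$ a real polynomial.
\item The law of $F(X)$ has such a density on all of $\RR^M$ if and only if $M=N$ and $F$ is an invertible affine map.
\item $F(X)\sim\PP_{M,\tilde\theta}$ if and only if $M=N$ and, for some $\lambda>0$, we have $\tilde\theta=\theta^\lambda$ and $\lambda F$ is an orthogonal linear map.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $P$ is monic. The cells on which $F$ has rank less than $M$ contribute a singular measure to the law of $F(X)$.

(1) Suppose that there is such an open set. Almost everywhere on it, $\e^{-Q}$ is the sum of the densities \eqref{eq:celldensity}, with $g=\e^{-P}/\mathcal Z$, over the cells of rank $M$. By Fubini's theorem, this equality holds almost everywhere on a segment of some line $y=y_0+tv$. By \eqref{eq:cell} and analytic continuation,
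\[
\e^{-Q(y_0+tv)}=\sum_{q,w}J^+_{q,w}[\nu_{q,w}\star\e^{-P}](t)\qquad\text{for all }t,
\]
where $\nu_{q,w}$ is a sum of translates of elements of $\cC_{N-M-|w|}$. By Proposition \ref{prop:independence}(2), the right side is a single term $(\nu_{q,\emptyset}\star\e^{-P})(q(t))$. The measure $\nu_{q,\emptyset}$ is non-zero, and it has no atoms because $N-M\ge1$. Lemma \ref{lem:asymptotic} now gives $\gamma>0$ and $c_0$ such that
\[
Q(y_0+tv)-P(q(t)+c_0)=2\gamma(R-1)\log t+O(1),\qquad t\to+\infty .
\]
This is impossible, since the left side is a polynomial and $R\ge2$.

(2) Sufficiency is clear. Suppose that the density is $\e^{-Q}$. Its existence forces $M\le N$, so $M=N$ by (1). On a ball that avoids the boundaries of the images of the cells, we have
\[
\e^{-Q(y)}=\sum_ic_i\exp\big(-P(|A_i^{-1}(y-b_i)|^2)\big),\qquad c_i>0,
\]
where the maps $A_ix+b_i$ are invertible pieces of $F$. This identity extends to $\RR^N$ by analyticity. Exponentials of real polynomials with non-constant differences are linearly independent, as one sees by comparing their growth along a generic line. So $Q(y)-P(|A_i^{-1}(y-b_i)|^2)$ is constant for some $i$.

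The network $G=A_i^{-1}(F-b_i)$ therefore satisfies $G(X)\eqd X$. Theorem \ref{thm:main}(2), with the identity as the second network, gives $G(\rho U)\eqd\rho U$ for all $\rho$. This has two consequences. First, $|G(x)|=|x|$, so every piece of $G$ is an orthogonal map and each coordinate $G_j$ satisfies $|\nabla G_j|=1$ almost everywhere. Second, $G(Y)\eqd Y$ for a standard Gaussian vector $Y$. Let $h_k$ be the $L^2$ norm of the component of degree $k$ in the Hermite expansion of $G_j$. Then
\[
\sum_{k\ge1}h_k^2=\operatorname{Var}G_j(Y)=1=\EE|\nabla G_j(Y)|^2=\sum_{k\ge1}kh_k^2 .
\]
Hence $h_k=0$ for $k\ge2$. So $G$ is an orthogonal linear map, and $F$ is an invertible affine map.

(3) Sufficiency is clear. Conversely, Theorem \ref{thm:main}(2) with the identity as the second network gives $M=N$, $\tilde\theta=\theta^\lambda$ and $|\lambda F(x)|=|x|$. By (2), $F$ is affine.
\end{proof}

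In \cite{GX} the correlation functions of the feature layer are defined by a Gibbs weight on the positive orthant. For one sample, the corresponding probability measure is the image of $\PP_{M,\tilde\theta}$ under the network $y\mapsto(|y_1|,\dots,|y_M|)$. So Theorem \ref{thm:main} applies to this version too. If $F(X)$ has that law, then $M=N$, $\tilde\theta=\theta^\lambda$ and $|F(x)|=|x|/\lambda$ for all $x$.

\subsubsection{Finitely many connected correlation functions}
The criterion used in \cite{GX} involves the connected correlation functions of all orders. For the law of $F(X)$ these are its joint cumulants. For networks of bounded size, finitely many of them suffice.

\begin{theorem}\label{thm:finite}
For every $B$ there is an integer $k(B)$ with the following property. In the setting of Theorem \ref{thm:main}, suppose that $N,\tilde N,M$ and the degrees of the two polynomials are at most $B$. Suppose also that each network has at most $B$ cells, each defined by at most $B$ inequalities. If $F(X)$ and $\tilde F(\tilde X)$ have the same cumulants up to order $k(B)$, then $F(X)\eqd\tilde F(\tilde X)$. In particular $\tilde N=N$ and $\tilde\theta=\theta^\lambda$ for some $\lambda>0$.
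\end{theorem}

\begin{proof}
We may fix the dimensions and the degrees. Let $\Pi$ be the set of all admissible choices of couplings and networks, together with their cells. Suppose that to each element of $\Pi$ we assign a polyhedron $C\subset\RR^n$ defined by at most $B$ inequalities, and a polynomial $P$ of a fixed degree $R\ge1$ with positive leading coefficient. We claim that the integrals
\[
\int_Cf(x)\e^{-P(|x|^2)}dx,\qquad f\in\RR[x_1,\dots,x_n],
\]
viewed as real functions on $\Pi$, all lie in one finitely generated $\RR$-algebra. No regularity of these functions is needed.

The claim is clear for $n=0$. For $n\ge1$, list the facets of $C$, adding empty sets so that there are $B$ of them (all empty if $C$ is null). In orthonormal coordinates on a facet, the weight has the form $\e^{-P(d^2+|z|^2)}$. Apply the induction hypothesis, and adjoin the entries of the coordinate changes and of the unit normals. By the divergence theorem, we obtain a finitely generated algebra $\mathcal A$ that contains $\int_C\partial_i(f\e^{-P(|x|^2)})\,dx$ for all $f$ and $i$.

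Let $n\ge2$ and $L_{ij}=x_i\partial_j-x_j\partial_i$. The function $(L_{ij}f)\e^{-P(|x|^2)}$ is a sum of two such derivatives, so its integral lies in $\mathcal A$. Every polynomial is a sum of terms $|x|^{2a}Y(x)$, with $Y$ harmonic and homogeneous of some degree $e$. The operator $\sum_{i<j}L_{ij}^2$ multiplies such a term by $-e(e+n-2)$. So the terms with $e>0$ have integrals in $\mathcal A$. It remains to treat $f=|x|^{2a}$ when $n\ge2$, and $f=x^a$ when $n=1$. For these $f$,
\[
\operatorname{div}\big(xf\e^{-P(|x|^2)}\big)=\big(n+\deg f-2|x|^2P'(|x|^2)\big)f\e^{-P(|x|^2)} .
\]
This expresses the integral of $|x|^{2R}f$ through an element of $\mathcal A$ and integrals of the same kind of lower degree. Adjoin the coefficients of $P$, the reciprocal of its leading coefficient, and the finitely many integrals of this kind of degree less than $2R$. The claim follows.

Apply the claim to all the cells of both networks. Adjoin the entries of the affine pieces and the reciprocals of the two partition functions. All the moment differences $D_\alpha=\EE F(X)^\alpha-\EE\tilde F(\tilde X)^\alpha$ then lie in one finitely generated algebra. By Hilbert's basis theorem, the ideal that they generate is generated by those with $|\alpha|\le k$, for some $k$. Equality of cumulants up to order $k$ is equivalent to equality of moments up to order $k$, so it implies equality of all moments. Both laws have sub-Gaussian tails and are determined by their moments.
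\end{proof}

\section{Conclusion and future works}

For interacting data in the family \eqref{eq:family}, a finite ReLU network can hide the scale of the data, but it cannot hide the dimension or any other combination of the couplings. Each non-constant neuron carries this information. A network that reduces the dimension always leaves the class of polynomial Hamiltonians. Hence an interpretation of such a network as a coarse-graining within this family, in terms of the actual law of the features, has to be approximate or has to involve a limit.

The following examples show the role of the hypotheses. For $R=1$ a coordinate projection changes $N$ and stays in the family. Piecewise linearity cannot be dropped: $|x|^4$ under the weight $\e^{-|x|^4}$ on $\RR^{2m}$ has the same gamma law as $|x|^2$ under the weight $\e^{-|x|^2}$ on $\RR^m$. Polynomial prefactors cannot be allowed in the density: for positive couplings, integrating out two coordinates of $P'(|x|^2)\e^{-P(|x|^2)}$ on $\RR^{N+2}$ gives $\pi\e^{-P(|x|^2)}$ on $\RR^N$. Finally, the network must be finite. By approximating a quantile transform of $X_1$, one obtains every law on $\RR$ as a weak limit of feature laws of a fixed input.

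We leave three questions open.

(1) The proof of Theorem \ref{thm:finite} gives no explicit value of $k(B)$. It would be useful to have one, and to know how large a network must be in order to hide a given change of the couplings up to a given error.

(2) Our method uses the polyhedral shape of the fibres. We do not know whether the couplings are conserved by networks with sigmoid hidden layers.

(3) We have treated rotation-invariant Hamiltonians. The same question can be asked for a lattice $\phi^4$ field, where piecewise linear maps include the usual linear block-spin transformations.

\end{document}
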